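# THE COMPLEXITY OF THE BERTSEKAS REDUCED-GRADIENT PROJECTION ALGORITHM FOR CONVEX MINIMIZATION OVER A PRODUCT OF SIMPLICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the minimization of a convex function with Lipschitz continuous gradient over a product of simplices, as in routing and traffic assignment, where the number $n$ of variables can be exponential in the size of the network. Luo and Tseng asked whether reduced-gradient projection is slowed by $n$. This question is answered for the algorithm of Bertsekas, started at a vertex and using stepsizes of Armijo or Goldstein type. For fixed bounds on the curvature, the initial error, the scaling, and the number of simplices, the algorithm is $\epsilon$-optimal after $O(\epsilon^{-3})$ iterations, whatever the value of $n$. With simultaneous updates and quadratic growth with condition number $\kappa$, it needs $O(\kappa^2/\epsilon)$ iterations. For large $n$ and $\kappa$ and small $\epsilon$, both orders are attained by every such stepsize rule on a separable quadratic problem. On that problem the algorithm is slower than gradient projection by a factor of $n$, up to logarithms. Under the minimization stepsize rule, two further examples with $O(\log n)$ arcs are given. In one, the Bertsekas algorithm has linear rate exactly $1-1/n$ from suitable starting points. In the other, gradient projection needs order $n$ iterations to reach a fixed accuracy.

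**Key words.** reduced-gradient projection, iteration complexity, error bound, optimal routing, traffic assignment, column generation

**AMS subject classifications.** 90C25, 90C35, 90C60

## 1. Introduction.

We study the problem

$$\text{minimize}\quad f(x)=g(Ex)+\langle q,x\rangle\qquad\text{subject to}\quad x\in\mathcal X. \tag{1.1}$$

Here $E$ is an $m\times n$ matrix with columns $E_k$, and $g$ is a convex function on $\Re^m$ whose gradient is Lipschitz continuous with constant $\rho$. The feasible set is

$$\mathcal X=\Big\{x\ge0\ \Big|\ \sum_{k\in P_w}x_k=c_w,\ \ w=1,\dots,l\Big\},$$

where $P_1,\dots,P_l$ partition $\{1,\dots,n\}$ and the $c_w$ are positive. We choose units so that $\sum_wc_w=1$. The optimal value is $v^*$ and the optimal set is $\mathcal X^*$.

We use the vocabulary of routing. Thus $w$ is a *commodity*, $k\in P_w$ is one of its *paths*, $x_k$ is the *flow* of the path, and $\nabla_kf(x)$ is its *length*. A path is *used* if its flow is positive. Curvature is measured by a positive number $L$ with

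$$L\ge\rho\,\|E_k-E_j\|^2\qquad\text{whenever $k$ and $j$ belong to the same commodity.} \tag{1.2}$$

If $E$ is an arc–path incidence matrix, then $L=\rho m$ will do. In contrast, $n$ and $\|E\|$ can be exponential in $m$.

The algorithm of Bertsekas [Ber80], [BeG87, §5.7] finds a shortest path $j$ for each commodity. From each other path $k$ of that commodity it moves the amount

$$\min\{x_k,\ \alpha(\nabla_kf(x)-\nabla_jf(x))\}$$

to $j$, where $\alpha$ is a stepsize, possibly scaled path by path. Only used paths and shortest paths are ever stored. Since the work of Jayakrishnan et al. [JTPR94], the algorithm has also been a standard method for traffic assignment; see [BLU25, §6.3].

Luo and Tseng [LuT93] placed this algorithm in a class of reduced-gradient projection algorithms and used a local error bound to prove linear convergence when $g$ is strongly convex. They treated an asynchronous version in [LuT94]. Their guaranteed stepsize is of order $1/n$. At the end of [LuT93], following a referee, they asked whether the resulting dependence on $n$ is real, and whether it cancels the advantage of the algorithm over gradient projection. Later global analyses of feasible descent methods, such as [WaL14], use the Euclidean Lipschitz constant of $\nabla f$, which in routing problems can itself grow like $n$. We know of no earlier iteration bound for the Bertsekas algorithm that is polynomial in the size of the network, even at a fixed accuracy.

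More is known about other methods based on shortest paths. The Frank–Wolfe method [FrW56] needs $O(L/\epsilon)$ iterations, and this order is optimal among methods that add one path per iteration [Jag13]. Several of its variants converge linearly [GuM86], [LaJ15], [GaH16], [BeS17]. Their analyses do not apply to the Bertsekas algorithm, in which a large number of nearly shortest paths can force a very small stepsize.

This paper has three aims. The first is to show that the algorithm nevertheless has a complexity bound in which $n$ does not appear. Suppose that it starts at a vertex with error at most $L$, updates all commodities simultaneously, and uses Armijo or Goldstein stepsizes. We prove that it is $\epsilon$-optimal after

$$O\Big(\min\Big\{\chi^2\Big(\frac L\epsilon\Big)^3,\ \kappa^2\,\frac L\epsilon\Big\}\Big) \tag{1.3}$$

iterations. The number $\chi$ depends only on the demands and the scaling. It is at most $l$ for the unscaled algorithm and equals $1$ if steps are scaled by demand. The number $\kappa$ is a quadratic growth constant, which may be infinite. A bound of order $\epsilon^{-3}$ also holds when the commodities are updated in turn. The proof uses conservation of flow: few paths can carry a large flow, and the flow on the remaining paths is replenished slowly.

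The second aim is to show that the exponents of $\epsilon$ and $\kappa$ in (1.3) are exact. For large $n$ and $\kappa$ and small $\epsilon$, one family of separable quadratic problems gives matching lower bounds for all these stepsize rules and all tie-breaking rules. The same family shows that, when $n$ is large relative to $\kappa^2$, the algorithm can need order $n\kappa/\ln n$ iterations where gradient projection needs $O(\kappa\ln n)$. So the dependence suspected in [LuT93] exists, and it multiplies the condition number.

The third aim is to examine networks with few arcs and many paths, under the minimization stepsize rule. We give a well-conditioned problem on which the linear rate of the Bertsekas algorithm is exponentially close to $1$. We also give one on which gradient projection needs exponentially many iterations to reach a fixed accuracy. Hence gradient projection has no bound like (1.3), and for fixed $L$ and $\epsilon$ the comparison suggested in [LuT93] is reversed.

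In §2 we define the algorithm and prove three preliminary lemmas. The upper bounds are proved in §3 and the lower bounds in §4. The small networks are treated in §5, and §6 discusses what remains open.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $[t]_+$ for $\max\{t,0\}$. The iterates are $x^0,x^1,\dots$, and $e_r=f(x^r)-v^*$.

## 2. Technical preliminaries.

An *update* of a set $W$ of commodities at $x\in\mathcal X$ is defined as follows. Let $P=\bigcup_{w\in W}P_w$. For each $w\in W$, choose any shortest path $j_w\in P_w$, which we call the *receiver*. For $k\in P_w$, put

$$d_k=\nabla_kf(x)-\nabla_{j_w}f(x)\ge0,\qquad s_k=\min\{x_k,\ \alpha\omega_kd_k\}. \tag{2.1}$$

The new point $x(\alpha)\in\mathcal X$ is obtained by moving $s_k$ units of flow from each $k\in P_w$ to $j_w$. The scaling factors $\omega_k$ may change from one update to the next. We require only that

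$$\gamma\nu_w\le\omega_k\le\nu_w\quad\forall k\in P_w,\qquad\sum_{w\in W}\nu_w=1, \tag{2.2}$$

for fixed $\gamma\in(0,1]$ and fixed $\nu_w>0$. The second condition merely normalizes $\alpha$. Condition (2.2) allows the usual scaling by inverse second derivatives when these lie between two positive constants.

We consider two modes. In the *simultaneous* mode, an iteration is one update of $W=\{1,\dots,l\}$. In the *cyclic* mode, an iteration consists of updates of $\{1\},\dots,\{l\}$ in turn, each with current lengths and its own stepsize; here $\nu_w=1$.

For an update with $\alpha>0$, define

$$S=\sum_{k\in P}s_k,\qquad G=\sum_{k\in P}s_kd_k=\langle\nabla f(x),x-x(\alpha)\rangle,\qquad R=\sqrt{G/\alpha}.$$

These are the flow moved, the predicted decrease, and a residual. Both $S$ and $G$ are nondecreasing in $\alpha$, and $S/\alpha$ is nonincreasing. Since $s_k^2/\omega_k\le\alpha s_kd_k$, the Cauchy–Schwarz inequality gives

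$$\Big(\sum_{k\in I}s_k\Big)^2\le\alpha G\sum_{k\in I}\omega_k\qquad\forall I\subseteq P. \tag{2.3}$$

In particular, $S^2\le n\alpha G$.

Any $x'\in\mathcal X$ is reached from $x$ by moving $\frac12\|x'-x\|_1$ units of flow within commodities. So (1.2) gives

$$\rho\,\|E(x'-x)\|^2\le L\big(\tfrac12\|x'-x\|_1\big)^2, \tag{2.4}$$

and therefore

$$f(x(\alpha))\le f(x)-G+\tfrac L2S^2. \tag{2.5}$$

Fix $\tau\in(0,\frac12]$. We call a stepsize *admissible* if it satisfies both of the following conditions:

$$f(x)-f(x(\alpha))\ge\tau G, \tag{2.6}$$

$$L\alpha\ge\tau\quad\text{or}\quad LS^2\ge\tau G. \tag{2.7}$$

The first asks for sufficient descent, and the second excludes needlessly short steps. The Armijo rule along the projection arc [Ber76] and the Goldstein rule have both properties.

**LEMMA 2.1.** (a) *Let $\beta,\delta\in(0,1)$ and $\alpha_0\ge1/L$. There is a first $\alpha$ among $\alpha_0,\alpha_0\beta,\alpha_0\beta^2,\dots$ with $f(x)-f(x(\alpha))\ge\delta G$. It is admissible with $\tau=\min\{\delta,\ 2(1-\delta)\beta^2,\ \frac12\}$.*

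(b) *Let $\delta\in(0,\frac12]$. Any $\alpha>0$ with $\delta G\le f(x)-f(x(\alpha))\le(1-\delta)G$ is admissible with $\tau=\delta$.*

*Proof.* By (2.5) and $S^2\le n\alpha G$, the test in (a) is passed for all small $\alpha$. If $\alpha_0$ passes, then $L\alpha\ge1$. Otherwise $\alpha/\beta$ fails, and (2.5) yields

$$LS(\alpha)^2\ge\beta^2LS(\alpha/\beta)^2\ge2(1-\delta)\beta^2G(\alpha/\beta)\ge2(1-\delta)\beta^2G(\alpha).$$

In (b), the right-hand inequality and (2.5) give $LS^2\ge2\delta G$. □

The next lemma bounds the linearized error by $G$ and $R$. It plays the role of the cost bound in [LuT93, Lemma 5.2], but it is global and has no factor $\sqrt n$.

**LEMMA 2.2.** *For any update at $x$ and any $z\in\mathcal X$,*

$$\sum_{k\in P}\nabla_kf(x)(x_k-z_k)\le G+R\Big(\sum_{k\in P}\frac{[x_k-z_k]_+^2}{\omega_k}\Big)^{1/2}.$$

*Proof.* Since $x$ and $z$ meet the same demands, the left-hand side equals $\sum_kd_k(x_k-z_k)$, which is at most $\sum_kd_k[x_k-z_k]_+$. The terms with $s_k=x_k$ contribute at most $G$. For the other terms $s_k=\alpha\omega_kd_k$, so the sum of $\omega_kd_k^2$ over them is at most $R^2$. Apply the Cauchy–Schwarz inequality to these terms. □

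For the simultaneous mode, define

$$\phi(x)^2=\min_{x^*\in\mathcal X^*}\sum_w\frac1{\gamma\nu_w}\sum_{k\in P_w}[x_k-x_k^*]_+^2,\qquad\chi=\sum_w\frac{c_w^2}{\gamma\nu_w}.$$

Then $\phi(x)^2\le\chi$ and $\chi\ge1$. Convexity and Lemma 2.2 give

$$f(x)-v^*\le G+\phi(x)R. \tag{2.8}$$

We let $\kappa\ge1$ be any constant such that

$$L\,\phi(x)^2\le\kappa\,(f(x)-v^*)\qquad\forall x\in\mathcal X, \tag{2.9}$$

and we put $\kappa=\infty$ if there is none. When $g$ is strongly convex, a finite $\kappa$ exists as a consequence of Hoffman's bound [Hof52]; see [BeS17]. If $l=1$ and $f$ itself is strongly convex with modulus $\sigma\le L$, then $\kappa=2L/(\gamma\sigma)$ will do.

We will also need an elementary fact about sequences.

**LEMMA 2.3.** *Let $\{e_r\}$ and $\psi$ be nonnegative and nonincreasing, with $e_1\le\psi(1)$. Suppose that, for all integers $T\ge1$,*

$$\psi(T)\le2\psi(2T),\qquad e_{2T}\le\max\{e_T/2,\ \psi(T)\}.$$

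*Then $e_r\le4\psi(r)$ for all $r\ge1$.*

*Proof.* By induction, $e_T\le2\psi(T)$ whenever $T$ is a power of $2$. If $T\le r<2T$ for such a $T$, then $e_r\le2\psi(T)\le4\psi(2T)\le4\psi(r)$. □

## 3. Upper bounds.

In this section all stepsizes are admissible with the same $\tau$, so $\{e_r\}$ is nonincreasing. For comparison, we first record what the usual argument gives. It is a version of [LuT93, Corollary 5.4] with explicit constants.

**PROPOSITION 3.1.** *In the simultaneous mode, from any $x^0\in\mathcal X$,*

$$e_{r+1}\le\Big(1-\frac{\tau^2}{2\kappa n}\Big)e_r\qquad\forall r.$$

*Proof.* We may assume $\kappa<\infty$ and $e_r>0$, so that $G>0$ by (2.8). Then (2.7) and $S^2\le n\alpha G$ give $\alpha\ge\tau/(Ln)$. By (2.8) and (2.9),

$$e_r\le G+\sqrt{\kappa ne_rG/\tau}\le G+\frac{e_r}2+\frac{\kappa nG}{2\tau}.$$

Hence $e_r\le2\kappa nG/\tau$, and (2.6) completes the proof. □

To remove $n$, we must show that very small stepsizes cannot obstruct most iterations. For the rest of this section we assume that

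$$x^0\text{ is a vertex of }\mathcal X\quad\text{and}\quad e_0\le L. \tag{3.1}$$

The second condition can always be met by increasing $L$. By (2.4) and convexity, it holds automatically for the customary start, in which every demand is placed on a path that is shortest at some feasible point.

Fix a set $W$ that is updated once per iteration. This is the set of all commodities in the simultaneous mode, and any one commodity in the cyclic mode. A subscript $r$ refers to the update of $W$ in the iteration from $x^r$ to $x^{r+1}$.

Given $\theta>0$, call a path $k\in P_w$ *light* if $x_k\le\theta\nu_w$ just before the update, and *heavy* otherwise. Let $\Lambda_r(\theta)$ be the flow that the update removes from light paths.

**LEMMA 3.2.** *For every $\theta>0$, every $r\ge0$, and every $T\ge1$,*

$$S_r\le\Lambda_r(\theta)+\sqrt{\alpha_rG_r/\theta},\qquad\sum_{i=0}^{2T-1}\Lambda_i(\theta)\le3T\theta.$$

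*Proof.* A heavy path has $\omega_k\le x_k/\theta$. Since the total flow is $1$, the scaling factors of the heavy paths sum to at most $1/\theta$. The first inequality now follows from (2.3).

For the second, consider

$$V(x)=\sum_{w\in W}\sum_{k\in P_w}\min\{x_k,\ \theta\nu_w\}.$$

Since $x^0$ is a vertex, $V(x^0)\le\theta$. In an update of $W$, the receivers lose no flow, and their terms increase by at most $\theta$ in total. The terms of the other light paths decrease by exactly $\Lambda_r(\theta)$ in total. The remaining terms do not increase, and updates of commodities outside $W$ do not change $V$. Since $V\ge0$, the sum in question is at most $(2T+1)\theta$. □

Lemma 3.2 is a quantitative relative of the observation, used for away-step methods [LaJ15], that a path must be added before it can be dropped. Its strength is that it holds for all thresholds at once. We now match a threshold to each range of stepsizes.

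**LEMMA 3.3.** *For every $T\ge1$,*

$$\frac1T\sum_{r=T}^{2T-1}R_r\le\frac{20}\tau\Big(\frac{L^3e_T}T\Big)^{1/4}.$$

*Proof.* All sums below are restricted to $T\le r<2T$. By (2.6), $\sum_rG_r\le e_T/\tau$, so we may assume $e_T>0$. Put

$$\bar\alpha=\frac\tau{100L}\Big(\frac{e_T}{LT}\Big)^{1/2}.$$

By (3.1), $\bar\alpha<\tau/L$. The Cauchy–Schwarz inequality gives

$$\sum_{\alpha_r\ge\bar\alpha}R_r\le\Big(\frac{Te_T}{\tau\bar\alpha}\Big)^{1/2}=\frac{10\,T}\tau\Big(\frac{L^3e_T}T\Big)^{1/4}. \tag{3.2}$$

For $i=0,1,\dots$, let

$$I_i=\{r\mid4^{-i-1}\bar\alpha\le\alpha_r<4^{-i}\bar\alpha\},\qquad\theta_i=4^{1-i}L\bar\alpha/\tau.$$

Take $r\in I_i$. The first alternative in (2.7) fails, so $S_r\ge\sqrt{\tau G_r/L}$. Also, $\sqrt{\alpha_rG_r/\theta_i}\le\frac12\sqrt{\tau G_r/L}$. The first inequality of Lemma 3.2 therefore gives $\Lambda_r(\theta_i)\ge\frac12\sqrt{\tau G_r/L}$, and so

$$R_r\le2^{i+2}\Big(\frac L{\tau\bar\alpha}\Big)^{1/2}\Lambda_r(\theta_i).$$

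By the second inequality of Lemma 3.2,

$$\sum_{r\in I_i}R_r\le48\cdot2^{-i}\,T\,(L/\tau)^{3/2}\,\bar\alpha^{1/2}.$$

Summing over $i$, we obtain

$$\sum_{\alpha_r<\bar\alpha}R_r\le96\,T\,(L/\tau)^{3/2}\bar\alpha^{1/2}=\frac{9.6\,T}\tau\Big(\frac{L^3e_T}T\Big)^{1/4}.$$

Adding (3.2) proves the lemma. □

We can now prove the main result. Let $K=(80/\tau)^4$.

**THEOREM 3.4** (simultaneous updates). *Assume (3.1). In the simultaneous mode with admissible stepsizes,*

$$f(x^r)-v^*\le4L\min\Big\{\Big(\frac{K\chi^2}r\Big)^{1/3},\ \frac{K\kappa^2}r\Big\}\qquad\forall r\ge1.$$

*Proof.* Denote the right-hand side by $4\psi(r)$. We verify the hypotheses of Lemma 2.3. Clearly $\psi(T)\le2\psi(2T)$. If $T<4/\tau$, then $e_{2T}\le e_T\le L\le\psi(T)$.

Let $T\ge4/\tau$, and let $\Phi$ be the largest value of $\phi(x^r)$ for $T\le r<2T$. Average (2.8) over these $r$. By (2.6) and Lemma 3.3,

$$e_{2T}\le\frac{e_T}{\tau T}+\frac{20\,\Phi}\tau\Big(\frac{L^3e_T}T\Big)^{1/4}.$$

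The first term is at most $e_T/4$. If $e_{2T}>e_T/2$, the second term must exceed $e_T/4$, which means that

$$e_T^3\le K\Phi^4L^3/T.$$

Now $\Phi^2\le\chi$, and $\Phi^2\le\kappa e_T/L$ by (2.9). Inserting these two bounds in turn gives $e_{2T}\le e_T\le\psi(T)$. □

In the cyclic mode, the lengths change during an iteration. This adds one term, which is of lower order in $r$.

**THEOREM 3.5** (cyclic updates). *Assume (3.1). In the cyclic mode with admissible stepsizes,*

$$f(x^r)-v^*\le4L\max\Big\{\Big(\frac K{\gamma^2r}\Big)^{1/3},\ \frac{128\,l}{\tau r}\Big\}\qquad\forall r\ge1.$$

*Proof.* Let $x^r=z^0,z^1,\dots,z^l=x^{r+1}$ be the points visited in one iteration. Let $G_{r,w}$ and $R_{r,w}$ refer to the update of commodity $w$, and put $\Gamma_r=\sum_wG_{r,w}$.

We use the standard inequality [Nes04, Theorem 2.1.5]

$$\|\nabla g(y')-\nabla g(y)\|^2\le2\rho\,\big(g(y')-g(y)-\langle\nabla g(y),y'-y\rangle\big).$$

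Since $f(z^w)\le f(z^{w-1})$, it gives $\|\nabla g(Ez^w)-\nabla g(Ez^{w-1})\|^2\le2\rho G_{r,w}$. Hence

$$\|\nabla g(Ez^{w-1})-\nabla g(Ex^r)\|\le\sqrt{2\rho l\Gamma_r}\qquad\forall w.$$

Fix $x^*\in\mathcal X^*$, so that $e_r\le\langle\nabla f(x^r),x^r-x^*\rangle$. In the part of this inner product that belongs to commodity $w$, replace $\nabla f(x^r)$ by $\nabla f(z^{w-1})$. By (2.4), this changes that part by at most $c_w\sqrt{2Ll\Gamma_r}$. The flows of commodity $w$ are the same at $x^r$ and at $z^{w-1}$, so Lemma 2.2 yields

$$e_r\le\Gamma_r+\gamma^{-1/2}\sum_wc_wR_{r,w}+\sqrt{2Ll\Gamma_r}.$$

Average over $T\le r<2T$ and apply Lemma 3.3 to each commodity:

$$e_{2T}\le\frac{e_T}{\tau T}+\frac{20}{\tau\sqrt\gamma}\Big(\frac{L^3e_T}T\Big)^{1/4}+\Big(\frac{2Ll\,e_T}{\tau T}\Big)^{1/2}.$$

Denote the asserted bound by $4\psi(r)$. If $T<8/\tau$, then $e_T\le L\le\psi(T)$. If $T\ge8/\tau$ and $e_{2T}>e_T/2$, then either the second term exceeds $e_T/4$ or the third exceeds $e_T/8$. In both cases $e_T\le\psi(T)$. Lemma 2.3 now applies. □

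After $r$ iterations, each commodity has at most $r+1$ used paths. For routing problems satisfying (3.1) with $L=\rho m$, and for fixed $\tau$, the unscaled algorithm in either mode therefore needs a number of shortest path computations and an amount of storage that are polynomial in $m$, $l$, $\rho$, and $1/\epsilon$.

## 4. Matching lower bounds.

Consider one commodity on $n$ parallel arcs, with

$$f(x)=\frac\eta2x_1^2+\frac12\sum_{k=2}^nx_k^2,\qquad x^0=(1,0,\dots,0), \tag{4.1}$$

where $0<\eta<1$. This is the usual worst case for the Frank–Wolfe method [Jag13], with one arc made flatter than the others. We have $E=I$ and $\rho=1$, and we take $L=2$. Then $\chi=1/\gamma$, we may take $\kappa=4/(\gamma\eta)$, and (3.1) holds. Scaling by inverse second derivatives is covered by $\gamma=\frac12$.

The difficulty is that flow can be removed from the first arc only by also moving a much larger amount among the other arcs.

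**THEOREM 4.1** (lower bound). *Suppose that*

$$\eta\le\frac{\tau\gamma}8,\qquad0<\epsilon\le\frac\eta{64},\qquad n\ge\frac{112\ln(1/\epsilon)}{\tau\gamma^2\eta\epsilon}.$$

*For any admissible stepsizes, any scaling factors in $[\gamma,1]$, and any tie-breaking rule, the algorithm applied to (4.1) needs at least*

$$2^{-15}\,\frac{\tau\gamma^2}{\eta^2\epsilon}$$

*iterations to reach $f(x^r)-v^*\le\epsilon$.*

*Proof.* Write $f=H+F$ with $H=\frac\eta2x_1^2$, and let $\mu=\min_{k\ge2}x_k$. The assumption on $n$ gives $\mu\le1/(n-1)\le\eta\epsilon/4$ and $v^*\le\epsilon$. It therefore suffices to bound from below the first index $r_2$ with $f(x^{r_2})\le2\epsilon$. We may assume $r_2\le\epsilon^{-3}$, since otherwise there is nothing to prove.

*Step 1: one iteration.* Suppose that $F\le H$ and $f(x)>2\epsilon$. Primes denote values after the iteration. Put

$$a=\min\{1,\gamma\alpha\},\qquad a_0=\tau\gamma^2\eta\epsilon/4.$$

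We claim that

$$S^2\le2G,\qquad H'\ge(1-4a\eta/\gamma)H,\qquad F'\le H',\qquad a\ge a_0. \tag{4.2}$$

Since $H\ge\epsilon$, we have $\eta x_1\ge\sqrt{2\eta\epsilon}>2\mu$. So the first arc is not the receiver, and

$$\tfrac12\eta x_1\le d_1\le\eta x_1,\qquad d_k=x_k-\mu\quad(k\ge2).$$

In particular $d_k\le x_k$, and hence $s_k\ge ad_k$, for all $k$. Expanding the quadratic gives

$$f(x')=f(x)-G+\tfrac12\Big(\eta s_1^2+\sum_{k\ge2}s_k^2+S^2\Big).$$

Since $f(x')\le f(x)$, it follows that

$$S^2+\sum_{k\ge2}s_k^2\le2G, \tag{4.3}$$

which proves the first claim.

If $\gamma\alpha\le1$, then $s_1\le\alpha d_1=ad_1/\gamma$. If $\gamma\alpha>1$, then $s_k\ge d_k$, so $G\le s_1d_1+\sum_{k\ge2}s_k^2$. Together with (4.3) and $S^2\ge\sum_ks_k^2$, this gives $s_1\le2d_1$. In both cases $s_1\le2a\eta x_1/\gamma$, and the second claim follows.

Next, $G\ge a\sum_{k\ge2}d_k^2\ge2a(F-\mu)$. Using (2.6), $2\tau a\le1$, $F\le H$, and $\mu\le H/2$, we get

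$$f(x')\le H+F-2\tau a(F-\mu)\le2H-2\tau a(H-\mu)\le(2-\tau a)H\le2H'.$$

The last step uses the second claim and $8\eta/\gamma\le\tau$. This proves the third claim.

For the fourth, we may assume $a<1$, so that $\alpha=a/\gamma$. We have $S\le\alpha\sum_kd_k\le\alpha$ and $G\ge ad_1^2\ge a\eta\epsilon/2$. By (2.7), either $a\ge\tau\gamma/2$ or $2a^2/\gamma^2\ge\tau a\eta\epsilon/2$. Both imply $a\ge a_0$.

Since $F=0$ initially, (4.2) holds at every iteration $r<r_2$.

*Step 2: the smallest flow stays negligible.* For $r\le n-2$, some arc $k\ge2$ has never been the receiver, so $\mu_r=0$.

Let $n-2<r\le r_2$ and put $\bar\mu=\max_{i<r}\mu_i$. Some arc $k\ge2$ was not the receiver in any of the last $n-2$ iterations. In each of them,

$$x_k'\le x_k-a_0d_k\le(1-a_0)x_k+a_0\bar\mu.$$

Hence $\mu_r\le\bar\mu+(1-a_0)^{n-2}$. By induction, $\mu_r\le r\exp(-a_0n/2)$ for all $r\le r_2$.

Our assumptions give $\exp(-a_0n/4)\le\epsilon^7$ and $a_0\ge16\eta^3\epsilon\ge16\epsilon^4$. Also, $n\exp(-a_0n/4)\le4/a_0$. Therefore

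$$n\mu_r\le\epsilon^{-3}\cdot\frac4{a_0}\cdot\epsilon^7\le\frac14\qquad\forall r\le r_2. \tag{4.4}$$

*Step 3: the last phase.* Let $r_1$ be the first index with $H_{r_1}\le8\epsilon$. Initially $H\ge32\epsilon$, and (4.2) gives $H'\ge\frac34H$. Hence $H_{r_1}\ge6\epsilon$. Since $H$ is nonincreasing and $H_{r_2}\le2\epsilon$, we have $r_1<r_2$.

For $r_1\le r<r_2$, we have $x_1^2\le16\epsilon/\eta\le\frac14$. So (4.4) gives

$$S\ge a\sum_{k\ge2}d_k\ge a\,(1-x_1-n\mu)\ge a/4.$$

By (4.2), $H-H'\le128\eta\epsilon S/\gamma$. Since $H$ falls by at least $4\epsilon$ during this phase,

$$\sum_{r=r_1}^{r_2-1}S_r\ge\frac\gamma{32\eta}.$$

On the other hand, (4.2) and (2.6) give

$$\sum_{r=r_1}^{r_2-1}S_r^2\le\frac{2f(x^{r_1})}\tau\le\frac{32\epsilon}\tau.$$

By the Cauchy–Schwarz inequality, $r_2-r_1\ge(\gamma/32\eta)^2\,\tau/(32\epsilon)$, as asserted. □

Since $\kappa=4/(\gamma\eta)$, Theorem 4.1 matches the second bound in (1.3), up to a factor depending only on $\tau$ and $\gamma$. Particular choices of the parameters match the first bound and exhibit the dependence on $n$.

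**COROLLARY 4.2.** *Consider the algorithm with admissible stepsizes on problem (4.1).*

(a) *If $\epsilon\le\tau\gamma/512$, $\eta=64\epsilon$, and $n$ is as in Theorem 4.1, then at least $2^{-27}\tau\gamma^2\epsilon^{-3}$ iterations are needed to reach accuracy $\epsilon$.*

(b) *If $\eta\le\tau\gamma/8$, $n\ge3$, and $n/\ln n\ge7168/(\tau\gamma^2\eta^2)$, then at least*

$$2^{-22}\tau^2\gamma^4\,\frac n{\eta\ln n}$$

*iterations are needed to reach accuracy $1/n$. Gradient projection with unit stepsize reaches this accuracy in $\lceil(\ln n)/(2\eta)\rceil$ iterations.*

*Proof.* Part (a) is a substitution. For (b), apply Theorem 4.1 with $\epsilon=112\ln n/(\tau\gamma^2\eta n)$, which lies between $1/n$ and $\eta/64$.

The gradient projection map with unit stepsize is a contraction with modulus $1-\eta$. The minimizer $x^*$ has positive coordinates, so $f(x)-v^*\le\frac12\|x-x^*\|^2$ on $\mathcal X$. The error of gradient projection after $r$ iterations is thus at most $(1-\eta)^{2r}$. □

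By Proposition 3.1, $O(n\eta^{-1}\ln n)$ iterations suffice in (b). So the product $\kappa n$ in that proposition is correct up to logarithmic factors in this range of $n$.

## 5. Networks with few arcs.

Problem (4.1) has as many arcs as paths. We now consider a network with $2h+3$ arcs and $n=2^{h+1}+1$ paths, where $h\ge1$. It has three parts:

- One arc joins the origin directly to the destination. Its flow is $x_1$.
- Two parallel arcs $A$ and $B$, with flows $y_A$ and $y_B$, lead from the origin to an intermediate node.
- A chain of $h$ pairs of parallel arcs, all free of cost, leads from that node to the destination.

The $2^h$ paths through $A$ form one *side*, and those through $B$ form the other. There is one commodity and no scaling. The *minimization rule* chooses the stepsize that minimizes the cost of the new point.

Our first cost function is

$$f(x)=\tfrac14x_1+\tfrac12y_A^2+\tfrac12y_B^2. \tag{5.1}$$

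Let $z_1\ge z_2$ be the two *deficits* $\frac14-y_A$ and $\frac14-y_B$. Then $f-v^*=\frac12(z_1^2+z_2^2)$, and an optimal point is reached by moving at most $|z_1|+|z_2|$ units of flow. So we may take $L=2$ and $\kappa=8$ for every $h$. In the variables $(y_A,y_B)$ the minimizer is interior to a fixed triangle. Hence the Frank–Wolfe method with the minimization rule converges linearly at a rate independent of $h$ [GuM86].

The following lemma describes one iteration of the Bertsekas algorithm. Put

$$D(u)=u^2+(1+u)^2,\qquad Z(t,u)=t+u+2tu.$$

**LEMMA 5.1.** *Suppose that the deficits are $(z_1,z_2)=b\,(1+t,\,t)$, with $b>0$ and $t\ge0$. Suppose also that the longer side has $N\ge1$ used paths, each with flow at least $b$. Let $u=N/(1+t)$. Then the minimization rule chooses*

$$\alpha=\frac{1+t+u}{(1+t)D(u)},$$

*which is admissible with $\tau=\frac12$. The sides exchange roles, and the new deficits are $b'(1+u,\,u)$, where $b'=b\,Z(t,u)/D(u)$. Moreover:*

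(i) *If $N\le(1+u)^2$, then $\alpha\le1/N$ and the receiver gains at least $b'$.*

(ii) *If $t^2\le N$, then $Z(t,u)^2/(D(t)D(u))\le1-\alpha$.*

*Proof.* The direct arc has $d_1=z_1\le x_1$. The paths on the longer side have $d_k=b$, and those on the shorter side have $d_k=0$. Since $Nb=uz_1$, a stepsize $\alpha\le1$ changes the deficits to

$$(z_1,z_2)+\alpha z_1\big(-(1+u),\ u\big).$$

The norm of this vector is least at the stated $\alpha$, which is less than $1$, and there the vector equals $b'(u,1+u)$. For stepsizes beyond $1$, the first deficit is negative and nonincreasing, while the second is positive and nondecreasing. So the stated $\alpha$ is the global minimizer.

The cost falls by $G/2$. Also $S=\alpha z_1(1+u)$ and $G=\alpha^2z_1^2D(u)\le2S^2$. Hence $\alpha$ is admissible.

Statement (i) follows from the identities $N\alpha=(N+u^2)/D(u)$ and $b+b'=S+N\alpha b$.

For (ii), use $D(t)D(u)=Z(t,u)^2+(1+t+u)^2$ to obtain

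$$\frac{Z(t,u)^2}{D(t)D(u)}=1-\alpha\,\frac{(1+t)^2+N}{(1+t)^2+t^2}.\qquad\square$$

**THEOREM 5.2** (exponentially slow linear convergence). *Apply the Bertsekas algorithm with the minimization rule to (5.1).*

(a) *There are nonoptimal starting points, arbitrarily close to $\mathcal X^*$, from which, for every tie-breaking rule,*

$$e_r=(1-1/n)^{2r}e_0\qquad\forall r\ge0.$$

(b) *Suppose that all flow starts on the direct arc and that ties are broken in favor of unused paths. Then, for $1\le r\le2^{h+1}$, the point $x^r$ has $r+1$ used paths and*

$$e_r\ge\frac1{100\,r^4}.$$

*Proof.* A path on the longer side loses $\alpha_rb_r$ at iteration $r$ and loses nothing at iteration $r+1$. If its flow is at least $b_r$ at iteration $r$, then its flow is at least $b_{r+2}$ at iteration $r+2$, provided that

$$b_{r+2}\le(1-\alpha_r)\,b_r. \tag{5.2}$$

In each part we verify (5.2) for the sequences given by the formulas of Lemma 5.1. The lemma then applies at every iteration by induction.

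(a) Let $N=2^h$ and let $u>0$ solve $u(1+u)=N$. Start with deficits $b_0(1+u,u)$ and with equal flows within each side. If $b_0$ is small, every path carries at least $b_0$.

In Lemma 5.1 we have $t=u$, $D(u)=2N+1=n$, and $Z(u,u)=n-1$. Hence $b_{r+1}=(1-1/n)b_r$. Since $u^2\le N$, statement (ii) gives (5.2). The result follows because $e_r=\frac12b_r^2D(u)$.

(b) The first iteration moves flow $\frac14$ to one path, so $b_1=\frac14$ and $t=0$. Define

$$N_r=\lceil r/2\rceil,\qquad u_0=0,\qquad u_r=\frac{N_r}{1+u_{r-1}}.$$

We show that Lemma 5.1 applies at iteration $r\ge1$ with $(N,t,u)=(N_r,u_{r-1},u_r)$. First,

$$\sqrt{N_r+1}-1\le u_r\le\sqrt{N_r}. \tag{5.3}$$

This holds for $r=0$. If it holds for $r-1$, then $1+u_{r-1}\ge\sqrt{N_r}$, which gives the upper bound. Also $u_r\ge N_r/(1+\sqrt{N_r})$, which gives the lower bound and shows that $u_r\ge\frac12$ for $r\ge1$. By (5.3), the hypotheses of (i) and (ii) hold. In particular, each newly used path starts with enough flow.

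Next let $\Delta_r=u_{r+2}-u_r$. From $N_{r+3}-N_{r+1}=1$ we get

$$\Delta_{r+1}(1+u_{r+2})=1-u_{r+1}\Delta_r.$$

Since $u_1=1$ and $\Delta_0=\frac12$, induction gives $0\le\Delta_r\le1/(1+u_{r+1})$.

The derivative of $Z(u,z)/D(z)$ with respect to $z$ has the sign of $1-4uz-2(1+2u)z^2$. This is negative for $u,z\ge\frac12$. Since $u_{r+1}\ge u_{r-1}$, we obtain for $r\ge2$

$$\frac{b_{r+2}}{b_r}=\frac{Z(u_{r-1},u_r)}{D(u_r)}\cdot\frac{Z(u_r,u_{r+1})}{D(u_{r+1})}\le\frac{Z(u_{r-1},u_r)^2}{D(u_r)D(u_{r-1})}\le1-\alpha_r.$$

For $r=1$, (5.2) holds because $b_3/b_1=\frac15$ and $\alpha_1=\frac25$. Thus no path is ever emptied, and the longer side has $N_r$ used paths. An unused receiver is available in each of the first $2^{h+1}$ iterations.

Finally, let $\Sigma_r$ be the sum of the deficits. Then $\Sigma_1=\frac14$, $\Sigma_2=\frac3{20}$, and $\Sigma_3=\frac1{10}$. By (i),

$$\Sigma_{r+1}=\Sigma_r-\alpha_rz_1\ge(1-2/r)\,\Sigma_r.$$

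Hence $\Sigma_r\ge1/(5(r-1)(r-2))$ for $r\ge3$, and $\Sigma_r\ge1/(5r^2)$ throughout the stated range. Since $e_r\ge\Sigma_r^2/4$, the proof is complete. □

Part (b) shows that $O(h)$ correct digits can require $2^h$ iterations and $2^h$ stored paths, on a network with $O(h)$ arcs. If ties are broken uniformly at random, the first $r$ receivers are all unused with probability at least $1-r^22^{-h-2}$. The same conclusion then holds for $r\le2^{h/2}$ with probability at least $\frac34$.

By Theorem 3.4, the Bertsekas algorithm can be this slow only at high accuracy. Gradient projection, which replaces $x$ by the orthogonal projection of $x-\alpha\nabla f(x)$ onto $\mathcal X$, can be this slow at a fixed accuracy. To see this, add a second direct arc with flow $x_0$. Let $N=2^h$ and $\delta=(2N)^{-1/2}$, and put

$$f(x)=2x_0+x_1^2+\frac{1+\delta}2\,y_A^2+\frac{1-\delta}2\,y_B^2. \tag{5.4}$$

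Start with all flow on the new arc. Then (1.2) and (3.1) hold with $L=4$. The proof below uses the classical zigzagging of steepest descent [Aka59].

**THEOREM 5.3** (gradient projection). *Let $h\ge6$. On problem (5.4), gradient projection with the minimization rule has $e_r\ge1/50$ for all $r\le2^h/34$. The Bertsekas algorithm with admissible stepsizes has $e_r\le16(K/r)^{1/3}$ for all $r\ge1$.*

*Proof.* The second statement follows from Theorem 3.4.

For the first, let $\mathcal T$ be the triangle of feasible points that have $x_0=0$ and equal flows within each side. Let $\bar x\in\mathcal T$ give flow $1/(2N+1)$ to every path except the new arc. Then

$$f(\bar x)=\frac{N^2+1}{(2N+1)^2},\qquad\frac14\Big(1-\frac1N\Big)\le f(\bar x)<\frac14\Big(1-\frac1{2N}\Big).$$

The first projection arc is the segment from $x^0$ to $\bar x$. Along it the cost is $2(1-t)+t^2f(\bar x)$ for $0\le t\le1$, so $x^1=\bar x$.

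The projection arc from a point of $\mathcal T$ stays in $\mathcal T$, by symmetry and because the new arc is always a longest path. The minimum values of $f$ on the three edges of $\mathcal T$ are $(1-\delta^2)/4$ and $(1\pm\delta)/(3\pm\delta)$. All three exceed $f(\bar x)$. So the level set $\{f\le f(\bar x)\}$ in the plane of $\mathcal T$ lies in the relative interior of $\mathcal T$. From $x^1$ on, the method is therefore steepest descent with exact line search in that plane.

For this method on a quadratic in two variables, $e_{r+1}/e_r$ is constant. Indeed, the gradients alternate between two orthogonal directions. If $Q$ is the Hessian in the corresponding orthonormal basis, the ratio equals $Q_{12}^2/(Q_{11}Q_{22})$ for both directions.

It remains to estimate one step. Let $\pi$ be the gradient at $\bar x$ within the plane, and let $y=N/(2N+1)$. The paths on the two sides have lengths $(1\pm\delta)y$, and the old direct arc has length between $0$ and $y$. Hence

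$$\|\pi\|^2\le y^2+2N\delta^2y^2=2y^2.$$

The components of $\pi$ on the two sides differ by $2\delta y$, so

$$\langle\pi,\nabla^2f\,\pi\rangle\ge\tfrac12(1-\delta)N^2(2\delta y)^2\ge\tfrac34Ny^2.$$

It follows that

$$e_1-e_2=\frac{\|\pi\|^4}{2\langle\pi,\nabla^2f\,\pi\rangle}\le\frac2{3N}.$$

Also $v^*=(1-\delta^2)/(5-\delta^2)\le\frac15$, so $e_1\ge\frac1{25}$. Thus $e_r\ge\frac1{25}(1-17/N)^{r-1}$ for $r\ge1$, and this is at least $\frac1{50}$ when $r\le N/34$. □

Every gradient projection step in this run passes the Goldstein test of Lemma 2.1(b) with parameter $\frac1{10}$, where $G=\langle\nabla f(x^r),x^r-x^{r+1}\rangle$. So under one and the same stepsize rule, the Bertsekas algorithm has a bound independent of $n$ and gradient projection does not.

## 6. Concluding remarks.

For the Bertsekas algorithm, the question of Luo and Tseng has a two-part answer. The linear rate does deteriorate in proportion to $n$, even on well-conditioned problems. At any fixed accuracy, however, the effect of $n$ is bounded, and under (3.1) the worst case with admissible stepsizes is of order exactly $\epsilon^{-3}$.

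This order is worse than the order $\epsilon^{-1}$ of the Frank–Wolfe method. Our results therefore determine the complexity of an algorithm in common use, and they do not supply a faster method for (1.1). They also concern only products of simplices, rather than the general polyhedra of [LuT93].

Convexity is not used in Lemmas 2.2, 3.2, and 3.3. Suppose that $g$ merely has a Lipschitz continuous gradient and that (3.1) holds. In the simultaneous mode with admissible stepsizes, these lemmas show that some $r$ with $T\le r<2T$ satisfies

$$\max_{z\in\mathcal X}\langle\nabla f(x^r),x^r-z\rangle\le\frac{21\,L\sqrt\chi}{\tau\,T^{1/4}}.$$

Three questions remain open:

1. Theorem 4.1 uses sufficient descent. Can stepsizes that sometimes increase the cost lower the exponent $3$?
2. The minimization rule is admissible in Theorem 5.2, but need not be admissible in general. Does Theorem 3.4 hold for it?
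3. Theorem 5.2(b) relies on ties among shortest paths. Is there an exponential lower bound from a vertex, on a well-conditioned single-commodity network, for every tie-breaking rule?

## REFERENCES

[Aka59] H. AKAIKE, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Ann. Inst. Statist. Math., 11 (1959), pp. 1–16.

[BeS17] A. BECK AND S. SHTERN, *Linearly convergent away-step conditional gradient for non-strongly convex functions*, Math. Programming, 164 (2017), pp. 1–27.

[Ber76] D. P. BERTSEKAS, *On the Goldstein–Levitin–Polyak gradient projection method*, IEEE Trans. Automat. Control, 21 (1976), pp. 174–184.

[Ber80] D. P. BERTSEKAS, *A class of optimal routing algorithms for communication networks*, in Proc. Fifth Internat. Conf. Comput. Commun., Atlanta, GA, 1980, pp. 71–76.

[BeG87] D. P. BERTSEKAS AND R. GALLAGER, *Data Networks*, Prentice–Hall, Englewood Cliffs, NJ, 1987.

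[BLU25] S. D. BOYLES, N. E. LOWNES, AND A. UNNIKRISHNAN, *Transportation Network Analysis, Volume I: Static and Dynamic Traffic Assignment*, arXiv:2502.05182, 2025.

[FrW56] M. FRANK AND P. WOLFE, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

[GaH16] D. GARBER AND E. HAZAN, *A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization*, SIAM J. Optim., 26 (2016), pp. 1493–1528.

[GuM86] J. GUÉLAT AND P. MARCOTTE, *Some comments on Wolfe's 'away step'*, Math. Programming, 35 (1986), pp. 110–119.

[Hof52] A. J. HOFFMAN, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 263–265.

[Jag13] M. JAGGI, *Revisiting Frank–Wolfe: Projection-free sparse convex optimization*, in Proc. 30th Internat. Conf. Machine Learning, 2013, pp. 427–435.

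[JTPR94] R. JAYAKRISHNAN, W. K. TSAI, J. N. PRASHKER, AND S. RAJADHYAKSHA, *A faster path-based algorithm for traffic assignment*, Transportation Res. Record, 1443 (1994), pp. 75–83.

[LaJ15] S. LACOSTE-JULIEN AND M. JAGGI, *On the global linear convergence of Frank–Wolfe optimization variants*, in Advances in Neural Information Processing Systems 28, 2015, pp. 496–504.

[LuT93] Z.-Q. LUO AND P. TSENG, *Error bound and reduced-gradient projection algorithms for convex minimization over a polyhedral set*, SIAM J. Optim., 3 (1993), pp. 43–59.

[LuT94] Z.-Q. LUO AND P. TSENG, *On the rate of convergence of a distributed asynchronous routing algorithm*, IEEE Trans. Automat. Control, 39 (1994), pp. 1123–1129.

[Nes04] Y. NESTEROV, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[WaL14] P.-W. WANG AND C.-J. LIN, *Iteration complexity of feasible descent methods for convex optimization*, J. Mach. Learn. Res., 15 (2014), pp. 1523–1548.
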